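# An Analysis of Greedy Dueling Methods That Explore Through Regularization

Claude

*Autonomous unpublished manuscript*

## Contributions

1. We determine exactly when tabular Soft RDQ, run greedily on negative rewards, is near-optimal in the long run. As the step size $\alpha$ and the regularization coefficient $\beta$ shrink, it is necessary and sufficient that $\beta/\alpha\to0$ and $\alpha\log(1/\beta)\to0$.

   **Context:** Daley et al. (2025) introduced the penalty for identifiability. Even-Dar & Mansour (2001) proved convergence in a fixed MDP for a Q-learning variant that deliberately promotes untaken actions.

2. We show that the published update tracks slowly. At drift rate $\rho$, every tuning has per-step regret of order at least $\rho^{1/D}$ on some chain of depth $D$.

   **Context:** The published update regularizes only the current state.

3. We prove that regularizing every state makes greedy Soft RDQ a minimax-optimal tracker, up to a factor of order $\sqrt{\log(|\mathcal S||\mathcal A|)}$. The guarantee is tight in the horizon, and suboptimal actions may change at every step.

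   **Context:** The best model-free bound we know for changing MDPs (Mao et al., 2021) uses counts, bonuses, and restarts, and is not tight in the horizon. It charges for every change to the model, but it allows sudden rises in optimal state values, which we exclude.

## Abstract

Regularized Dueling Q-learning (RDQ) places an $l_2$ penalty on state values and advantages. In a table, the penalty makes the estimates leak toward zero, which has been regarded as a source of noise. We ask what this leak does to an agent that selects its own actions, and find that with negative rewards it can replace the exploration policy entirely. We identify the exact range of penalties for which greedy RDQ is near-optimal in stationary MDPs. We then show that its exploration is too shallow to track a changing MDP efficiently. Penalizing every state repairs this. The resulting agent is deterministic, has two constant hyperparameters, and attains the minimax tracking regret up to a logarithmic factor in the size of its table.

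## 1 Introduction

A value-based reinforcement learning (RL) agent must both estimate values and gather the data on which its estimates rest. These tasks are usually given to separate mechanisms. A temporal-difference (TD) update handles the first, while random actions or count-based bonuses handle the second.

Dueling methods (Wang et al., 2016) were designed for the first task. They write each action value as a state value plus an advantage. Daley et al. (2025) made this decomposition identifiable with an $l_2$ penalty and called the result Soft RDQ. They found the resulting leak noisy in tables, and used a penalty-free variant, Hard RDQ, in their tabular experiments with a random behavior policy. Subsequent work has studied the convergence of related updates (Lee, 2026; Saha et al., 2026) and the sharing of values across actions (Nagarajan et al., 2026).

Under a fixed behavior policy, one effect of the penalty is invisible. It moves the advantages of the actions that were *not* taken. When values are negative, a neglected action becomes steadily more attractive. Does Soft RDQ then need an exploration policy at all?

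The ingredients of this mechanism are familiar. Shifting rewards makes zero an optimistic value (Machado et al., 2015). Sutton (1990) rewards actions that have not been tried recently, and Störck et al. (2026) study value decay as a way to forget. The closest algorithm is the incremental Q-learning of Even-Dar & Mansour (2001), which promotes untaken actions and converges in a fixed MDP. Singh et al. (2026) bound the regret of bonus-free Q-learning in a fixed MDP, using random exploration. To our knowledge, no earlier work shows that a leak with constant coefficients explores at the statistically optimal rate.

We prove that it does, provided it reaches states that the agent is not visiting. Section 3 treats the published update, which explores enough for stationary control but not for efficient tracking. Section 4 applies the penalty to the whole table and gives nearly matching upper and lower bounds. All of our results are theoretical and tabular.

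## 2 Background

We consider finite MDPs with states $\mathcal S$, actions $\mathcal A$, and discount factor $\gamma\in[0,1)$. Write
$$n=|\mathcal A|\ge2,\qquad N=|\mathcal S||\mathcal A|,\qquad H=1/(1-\gamma).$$
The agent follows a single trajectory without resets. **Rewards lie in $[-2,-1]$.** Rewards with known bounds can be mapped affinely into this interval without changing the optimal policies.

### 2.1 Regret and Tracking

At time $t$, the pair $(S_{t+1},R_{t+1})$ is drawn from $p_t(\cdot\mid S_t,A_t)$. The sequence $(p_t)$ is fixed in advance and unknown to the agent. Let $q_t^*$ and $v_t^*$ be the optimal value functions of the MDP with kernel $p_t$. Adapting the discounted regret of Liu & Su (2020), we define
$$\mathrm{Reg}(T)=\mathbb E\sum_{t<T}\big[(1-\gamma)v_t^*(S_t)-R_{t+1}\big],\qquad \overline{\mathrm{Reg}}=\limsup_{T\to\infty}\frac{\mathrm{Reg}(T)}{T}.$$
If $v_t^*=v^*$ for all $t$, the Bellman equation gives
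$$\mathrm{Reg}(T)=\mathbb E\sum_{t<T}\big[v^*(S_t)-q_t^*(S_t,A_t)\big]+\gamma\,\mathbb E\big[v^*(S_T)-v^*(S_0)\big].\tag{1}$$
In that case, $\overline{\mathrm{Reg}}$ is the average suboptimality of the chosen actions.

**Definition 1.** The sequence $(p_t)$ is *$(\rho,\tau)$-slow* if both of the following hold.

1. For all $t$ and $s$, $v^*_{t+1}(s)\le v_t^*(s)+\rho$.
2. Time splits into consecutive phases of at least $\tau$ steps, each with a set $\mathcal K\subseteq\mathcal S\times\mathcal A$. At every time in the phase, $\mathcal K$ contains an optimal action for each state. Whenever $t$ and $t+1$ are both in the phase, $q^*_{t+1}\le q_t^*+\rho$ on $\mathcal K$.

For example, if no optimal action value rises by more than $\rho$ per step, the sequence is $(\rho,\infty)$-slow. Alternatively, if one deterministic policy stays optimal throughout each phase, then the bound on $\mathcal K$ follows from the first condition. All other actions may then change at every step, as long as that policy remains optimal.

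### 2.2 Regularized Dueling Q-learning

RDQ represents $Q(s,a)=V(s)+\mathrm{Adv}(s,a)$. We initialize both tables to zero and always take $A_t\in\arg\max_aQ(S_t,a)$, breaking ties in a fixed order. With $\delta_t=R_{t+1}+\gamma\max_aQ(S_{t+1},a)-Q(S_t,A_t)$, the updates for all $s$ and $a$ are
$$
\begin{aligned}
\mathrm{Adv}(s,a)&\gets(1-\beta_{t,s})\,\mathrm{Adv}(s,a)+\alpha\delta_t\mathbf 1\{(s,a)=(S_t,A_t)\},\\
V(s)&\gets(1-\beta_{t,s})\,V(s)+\alpha\delta_t\mathbf 1\{s=S_t\}.
\end{aligned}
$$

We distinguish two versions.

- **Local RDQ** has $\beta_{t,s}=\beta\mathbf 1\{s=S_t\}$. This is the tabular Soft RDQ of Daley et al. (2025), and $\beta=0$ gives Hard RDQ.
- **Global RDQ** has $\beta_{t,s}=\beta$. This sums the same penalty over all states, so it is ordinary weight decay.

We call $\eta=(n+1)\alpha$ the effective step size and assume $\alpha>0$, $\beta\ge0$, and $\eta+\beta\le1$.

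## 3 Local Regularization

### 3.1 Stationary Control

An MDP is *communicating* if each state can be reached from every other state under some policy.

**Theorem 1 (Exploration Window).** *Fix $\gamma$, and let $(\alpha,\beta)\to(0,0)$ along a sequence. Greedy local RDQ satisfies $\overline{\mathrm{Reg}}\to0$ in every stationary communicating MDP if and only if*
$$\beta/\alpha\to0\qquad\text{and}\qquad\alpha\log(1/\beta)\to0.$$

*Proof.* See Appendix A.1. ∎

The window is wide: it contains $\beta=\alpha^k$ for every $k>1$. Above it, the leak keeps forcing bad actions. Below it, a run of bad luck can hide the best action for far longer than it takes such a run to occur. This is the "hot stove" effect of Denrell & March (2001).

Hard RDQ lies below the window, so the leak that it removes is one that a greedy agent needs. The sign of the rewards also matters. With one state and positive rewards, the first action taken keeps a positive advantage forever, and no other action is tried.

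### 3.2 Tracking

Theorem 1 does not say how quickly the agent notices a distant change. Intuitively, local RDQ retries a bad action on about a $\beta/\alpha$ fraction of its visits to a state, and these fractions multiply along a path.

**Proposition 1.** *Let $\gamma=1/2$, $D\ge1$, and $\rho\in(0,1]$. For every $(\alpha,\beta)$, there is a $(\rho,\infty)$-slow sequence of deterministic MDPs with $D+1$ states and two actions on which greedy local RDQ has*
$$\overline{\mathrm{Reg}}\ge10^{-5}\,4^{-D}\rho^{1/D}.$$

*Proof.* See Appendix A.2. ∎

Consequently, there is no exponent $k>0$ for which local RDQ can be tuned to achieve regret $O(\rho^k)$ on MDPs of every size.

## 4 Global Regularization

### 4.1 Tracking Guarantee

Global RDQ also lets the values of unvisited states rise. Storing one common scale factor avoids sweeping the table at every step.

**Theorem 2 (Tracking by Regularization).** *Let $\epsilon\in(0,1]$ and $\ell=\log(100N)$. Run greedy global RDQ with*
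$$\alpha=\frac{\epsilon^2}{(n+1)H\ell},\qquad\beta=\frac{\epsilon^3}{NH^2\ell}.$$
*On every $(\rho,\tau)$-slow sequence with $\rho\le\epsilon^3/(2NH\ell)$ and $\tau\ge6NH\ell/\epsilon^2$, and for every $T$,*
$$\mathrm{Reg}(T)\le8\epsilon T+\frac{2NH^2\ell}{\epsilon^2}.$$

*Proof.* See Appendix A.3. ∎

Choosing the smallest admissible $\epsilon$ gives
$$\overline{\mathrm{Reg}}=O\Big((NH\rho\log N)^{1/3}+\sqrt{NH\log N/\tau}\Big).\tag{2}$$
No mixing or reachability assumption is needed, and no logarithm of $T$ or $1/\rho$ appears. On the chains of Proposition 1, the dependence on the drift becomes $\rho^{1/3}$ at every depth.

The proof has two parts. The leak bounds the sum of the TD errors, so the agent earns nearly as much as it predicts. The leak also erases pessimism faster than noise and drift create it, so the predictions are nearly optimistic. The same proof covers ordinary Q-learning with step size $\eta$ and weight decay $\beta$. The exploration therefore comes from the penalty, and sharing a state value does not disturb it.

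### 4.2 Minimax Optimality

**Theorem 3 (Lower Bound).** *Let $|\mathcal S|\ge2$, $\gamma\ge1/2$, $\rho\ge0$, and $\tau\in[1,\infty]$. For every agent, there are an initial distribution and a $(\rho,\tau)$-slow sequence for which*
$$\overline{\mathrm{Reg}}\ge\frac1{16000}\min\Big\{1,\ \max\big\{(NH\rho)^{1/3},\ \sqrt{NH/\tau}\big\}\Big\}.$$

*Proof.* See Appendix A.4. ∎

Thus, whenever (2) is nontrivial, no agent can improve it by more than a factor of order $\sqrt{\log N}$. This includes agents that learn models or randomize.

Existing guarantees for changing MDPs are typically stated in terms of the total variation of the model or the number of times it changes (Mao et al., 2021; Wei & Luo, 2021; Chen & Luo, 2022; Gerogiannis et al., 2026). Both quantities can be of order $T$ even when $\rho=0$ and $\tau=\infty$. Those bounds are then linear in $T$, whereas Theorem 2 applies with any $\epsilon$. Bounds that ignore changes to suboptimal actions are known for bandits (Suk & Kpotufe, 2022; Abbasi-Yadkori et al., 2023).

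Theorem 2 does not subsume those results. It excludes sudden rises in $v_t^*$, and its tuning uses bounds on $\rho$ and $\tau$. Its optimality in $H$ refers to drift measured in values rather than in transition probabilities.

## 5 Conclusion

The penalty that makes RDQ identifiable also makes it explore. Applied to the current state, it suffices for stationary control in an exactly determined window, but tracks distant changes slowly. Applied to every state, it makes a deterministic TD method a nearly minimax-optimal tracker. Whether a similar effect contributes to the performance of RDQ with neural networks remains open.

# Supplementary Materials

## A Proofs

We first collect the notation and lemmas shared by the proofs. It is convenient to work with costs. Let
$$C_t=-R_{t+1}\in[1,2],\qquad J_t(s,a)=-q_t^*(s,a),\qquad J_t(s)=-v_t^*(s),$$
so that all values of $J_t$ lie in $[H,2H]$. For the agent's estimates, let
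$$W_t=-(n+1)\mathrm{Adv}_t,\qquad m_t(s)=-\max_aQ_t(s,a),\qquad \Delta_t=-\delta_t=C_t+\gamma m_t(S_{t+1})-m_t(S_t).$$
Let $\mathcal F_t$ be the history up to and including $(S_t,A_t)$.

The invariant $V(s)=\sum_a\mathrm{Adv}(s,a)$, which Daley et al. (2025) noted for Hard RDQ, is also preserved by the leak. Hence $A_t$ minimizes $W_t(S_t,\cdot)$, and
$$m_t(s)=\frac{\min_aW_t(s,a)+\sum_aW_t(s,a)}{n+1},\tag{3}$$
$$W_{t+1}(s,a)=(1-\beta_{t,s})W_t(s,a)+\eta\Delta_t\mathbf 1\{(s,a)=(S_t,A_t)\}.$$
Summing the last equation over time gives the balance identity
$$\eta\sum_{t<T}\Delta_t\mathbf 1\{(S_t,A_t)=(s,a)\}=W_T(s,a)+\sum_{t<T}\beta_{t,s}W_t(s,a).\tag{4}$$

Lemmas 1–3 hold for both versions of RDQ.

**Lemma 1.** *For all $t$, $s$, and $a$:*

- (a) $\min_{a'}W_t(s,a')\le m_t(s)\le\max_{a'}W_t(s,a')$.
- (b) $m_{t+1}(s)=(1-\beta_{t,s})m_t(s)+\alpha_t\Delta_t\mathbf 1\{s=S_t\}$ *for some* $\alpha_t\in[\alpha,2\alpha]$.
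- (c) $m_t(s)\ge0$, $\ -nH\le W_t(s,a)\le2H\eta/(\eta+\beta)\le2H$, *and* $\Delta_t\le2H$.

*Proof.* Part (a) follows from (3). For (b), apply the leak first. The smallest entry of $-Q(S_t,\cdot)$ then moves by $2\alpha\Delta_t$, and every other entry moves by $\alpha\Delta_t$.

We prove (c) by induction. Since $\Delta_t\ge-m_t(S_t)$ and $\beta+2\alpha\le1$, part (b) keeps $m$ nonnegative. By (a),
$$\Delta_t\le2H-m_t(S_t)\le2H-W_t(S_t,A_t).$$
The chosen entry therefore becomes at most $(1-\beta-\eta)W_t(S_t,A_t)+2H\eta$, which preserves the upper bound. The lower bound on $W$ follows from (3), $m\ge0$, and $W\le2H$. ∎

For Q-learning with step size $\eta$ and weight decay, Lemma 1 holds with $W=-Q$ and $\alpha_t\in[0,\eta]$. That is all Theorem 2 uses.

**Lemma 2.** *For every $T$,*
$$\mathrm{Reg}(T)\le\frac1H\sum_{t<T}\mathbb E\big[m_t(S_t)-J_t(S_t)\big]+2\eta T+\frac{2NH(1+\beta T)}{\eta}.$$

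*Proof.* Summing (4) over all pairs gives $\sum_{t<T}\Delta_t\le2NH(1+\beta T)/\eta$.

Next, $m_{t+1}(S_{t+1})\le m_t(S_{t+1})+2\eta$. Indeed, this value can increase only if $S_{t+1}=S_t$, and then $\Delta_t\le2$. Since $m_0=0\le m_T$, it follows that
$$\sum_{t<T}\Delta_t\ge\sum_{t<T}\big[C_t-m_t(S_t)/H\big]-2\eta T.$$
Combine the two bounds with $\mathrm{Reg}(T)=\mathbb E\sum_{t<T}[C_t-J_t(S_t)/H]$. ∎

It remains to show that $m_t$ is not much larger than $J_t$. Tolerating a small shortfall in optimism to absorb the variance is the idea behind the quasi-optimism of Lee & Oh (2025). We implement it with a logarithmic transformation. For $\epsilon\in(0,1]$ and $y\in[H,2H]$, define
$$\theta=\frac{\epsilon}{H\eta},\qquad\phi(y)=H+2\epsilon H+\frac H\epsilon\log\Big(1+\frac{\epsilon(y-H)}H\Big).$$
The function $\phi$ is increasing, concave, and 1-Lipschitz, and $e^{\theta\eta\phi(y)}$ is **affine** in $y$. Since $z-z^2/2\le\log(1+z)\le z$ for $z\ge0$,
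$$y+\tfrac32\epsilon H\le\phi(y)\le y+2\epsilon H.\tag{5}$$

**Lemma 3.** *Fix $t$. Let $\mathcal K$ contain an optimal action under $p_t$ for every state. Let $o:\mathcal S\to[0,\infty)$ and $G$ be $\mathcal F_t$-measurable, with $\max o-\min o\le\epsilon/2$. Put*
$$u(s,a)=\phi(J_t(s,a))+o(s),\qquad u(s)=\phi(J_t(s))+o(s).$$
*Assume that*
$$e^{\theta(W_t(s,a)-u(s))}\le G\quad\text{for all }(s,a),\tag{6}$$
$$8N+8\sum_{(s,a)\in\mathcal K}e^{\theta(W_t(s,a)-u(s,a))}\le G.\tag{7}$$
*Let $W'(s,a)=W_{t+1}(s,a)+\beta_{t,s}H$. Then (6) holds with $W'$ in place of $W_t$, and*
$$\mathbb E\Big[\sum_{\mathcal K}e^{\theta(W'(s,a)-u(s,a))}\,\Big|\,\mathcal F_t\Big]\le\sum_{\mathcal K}e^{\theta(W_t(s,a)-u(s,a))}+\eta e^{-\theta\epsilon}G+N\beta.\tag{8}$$

*Proof.* Put $x=\theta^{-1}\log G\ge0$. For any number $u\ge H$,
$$W'(s,a)-u\le(1-\beta_{t,s})\big(W_t(s,a)-u\big)+\eta\Delta_t\mathbf 1\{(s,a)=(S_t,A_t)\}.\tag{9}$$
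This preserves (6) for every pair that was not chosen.

For the chosen pair, let $a^*$ be an optimal action with $(S_t,a^*)\in\mathcal K$. Greediness and (7) give
$$W_t(S_t,A_t)-u(S_t)\le W_t(S_t,a^*)-u(S_t,a^*)\le\theta^{-1}\log(G/8).$$
The right side is nonnegative, and $\theta\eta\Delta_t\le2\epsilon<\log8$. So (9) preserves (6) here as well.

To prove (8), let $Y=C_t+\gamma J_t(S_{t+1})$, whose conditional mean is $\bar Y=J_t(S_t,A_t)$. Since $Y=(1-\gamma)(HC_t)+\gamma J_t(S_{t+1})$, concavity and (5) give
$$\phi(Y)\ge C_t+\tfrac32\epsilon+\gamma\phi(J_t(S_{t+1})).$$
By Lemma 1(a) and (6),
$$m_t(S_{t+1})\le\phi(J_t(S_{t+1}))+o(S_t)+\epsilon/2+x,\qquad m_t(S_t)\ge W_t(S_t,A_t).$$
Write $y=W_t(S_t,A_t)-u(S_t,A_t)$. These inequalities combine to
$$\Delta_t\le\phi(Y)-\phi(\bar Y)+x-\epsilon-y.$$

Because $e^{\theta\eta\phi}$ is affine, $\mathbb E[e^{\theta\eta(\phi(Y)-\phi(\bar Y))}\mid\mathcal F_t]=1$. By (9) and convexity of the exponential, the chosen pair's term has conditional mean at most
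$$e^{\theta[(1-\beta-\eta)y+\eta(x-\epsilon)]}\le e^{\theta y}+\eta e^{-\theta\epsilon}G+\beta.$$
In the same way, each other term increases by at most $\beta$. ∎

**Lemma 4.** *Suppose $n=2$, and let $b=\beta/\alpha$. On every trajectory of greedy local RDQ, each action has lower asymptotic frequency at least $b/(9H(b+2))$.*

*Proof.* Fix an action $a$, taken $k_T$ times before time $T$. When $A_t\ne a$, we have $W_t(S_t,a)\ge m_t(S_t)$. When $A_t=a$, equation (3) gives $2W_t(S_t,a)=3m_t(S_t)-\max_{a'}W_t(S_t,a')$. Lemma 1(c) then yields $\beta W_t(S_t,a)\ge\beta m_t(S_t)-\eta H$.

Summing (4) over states and using $\Delta_t\le2H$, we obtain
$$3\eta Hk_T\ge\beta\sum_{t<T}m_t(S_t)-O(1).$$
By Lemma 1(b), $m_{t+1}(S_t)\ge(1-\beta-2\alpha)m_t(S_t)+\alpha$, and no other state changes. Telescoping gives $(\beta+2\alpha)\sum_{t<T}m_t(S_t)\ge\alpha T-O(1)$. Substituting this and $\eta=3\alpha$ proves the claim. ∎

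### A.1 Proof of Theorem 1

**Sufficiency.** Fix a communicating MDP and $\epsilon\in(0,1]$. Far enough along the sequence, we have $\beta>0$, $2\eta H\le1/4$, $n\beta\le\eta/2$, and $\beta H\le\epsilon/2$. Implicit constants below depend only on the MDP.

*Step 1: every action is taken within any $B=O(1/\beta)$ consecutive visits to a state.* Suppose that $a$ is skipped during a run of visits to $s$, and let $B_1=\lceil\beta^{-1}\log(8H)\rceil$.

After $B_1$ visits, $W(s,a)\le1/4$. From then on, the chosen entry is at most $1/4$ before its update and at most $1/2$ after it. After $B_1$ more visits, every entry at $s$ is at most $1/2$.

At each further visit, $m(s)\le1/2$ and hence $\Delta_t\ge1/2$. The sum $\sum_{a'}W(s,a')$ then grows by at least $\eta/2-n\beta/2\ge\eta/4$. This sum is at most $n/2$, and it is nonnegative by (3) and $m\ge0$. So the run ends within $2n/\eta\le1/\beta$ further visits.

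*Step 2: from any history, all states are visited in expected time $O(\beta^{-|\mathcal S|})$.* Fix a target state. Let $f(s)$ be the expected number of visits to $s$ before the target is hit, truncating at an arbitrary finite time. Let $p_{\min}$ be the smallest positive transition probability.

Suppose some action can lead from $s$ to $s'$. By Step 1, the expected number of such transitions is at least $p_{\min}(f(s)/B-1)$. It is also at most $f(s')+1$. Thus
$$f(s)+1\le(3B/p_{\min})\big(f(s')+1\big).$$
Iterate along a shortest path to the target, where $f=0$. Then sum over states and targets and remove the truncation.

*Step 3: near-optimism is restored from any history.* Fix $t_0$. Divide the subsequent time into rounds, each of which ends once every state has been visited in it. Let $T_0=\lceil\beta^{-|\mathcal S|-2}\rceil$. By Step 2 and Markov's inequality, at least $1/\beta$ rounds are complete by time $t_0+T_0$, with probability $1-O(\beta)$.

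Let $r_t(s)$ count the rounds in which $s$ was visited during $[t_0,t)$, and set
$$o_t(s)=H\max\{0,1-\beta r_t(s)\}.$$
These offsets differ between states by at most $\beta H\le\epsilon/2$, and $o_{t+1}(s)\ge o_t(s)-\beta_{t,s}H$.

Take $\mathcal K=\mathcal S\times\mathcal A$ and $G=e^{\theta\epsilon}$. Let $Z_t$ be the left side of (7) with offsets $o_t$. Since $W_{t_0}\le2H$ and $o_{t_0}=H$, condition (6) holds at $t_0$ and $Z_{t_0}\le16N$.

Until $Z_t$ first exceeds $G$, Lemma 3 propagates (6) and gives
$$\mathbb E[Z_{t+1}\mid\mathcal F_t]\le Z_t+8\eta+8N\beta\le Z_t+8N.$$
Apply Markov's inequality to the stopped process. The probability that $Z_t$ exceeds $G$ by time $t_0+T_0$ is at most
$$8N(2+T_0)\,e^{-\epsilon^2/(H\eta)}.$$
This tends to zero because $\eta\log(1/\beta)\to0$.

Outside the two exceptional events, the offsets vanish at time $t_0+T_0$. Then (5), (6), and Lemma 1(a) give $m(s)\le J(s)+3\epsilon H$ for all $s$. Since $m-J\le H$ always,
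$$\mathbb E[m_t(S_t)-J(S_t)]\le3\epsilon H+o(1)\quad\text{uniformly in }t\ge T_0.$$
Lemma 2 and $\beta/\eta\to0$ yield $\overline{\mathrm{Reg}}\le3\epsilon+o(1)$. Finally, $\epsilon$ was arbitrary, and $\overline{\mathrm{Reg}}\ge0$ by (1).

**Necessity.** If $\beta/\alpha\not\to0$, apply Lemma 4 to one state with two actions of costs $1$ and $2$.

Suppose instead that $\alpha\log(1/\beta)\not\to0$. Pass to a subsequence on which $\beta\le e^{-k/\alpha}$ for some $k>0$. Choose $z\in(0,1)$ small enough that
$$H\big(\log(4/z)+2\big)\log\frac1{1-z}<k.\tag{10}$$
Use one state and two actions. The *safe* action costs $c=2-z/2$. The *risky* action costs $1$ with probability $z$ and $2$ otherwise, so it is better by $z/2$. Here $\Delta_t=C_t-m_t/H$.

When the safe action is taken, $m\ge W(\text{safe})$, so induction gives $W(\text{safe})\le Hc$ at all times. When the risky action is taken, $m\le W(\text{safe})\le Hc$. A risky cost of $2$ therefore gives $\Delta_t\ge z/2$.

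Let $j=\lceil(H/\alpha)\log(4/z)\rceil$ and $j'=\lceil2H/\alpha\rceil$. Group the risky plays into consecutive batches of $L=j+j'$. Call a batch *unlucky* if all its costs equal $2$.

While an unlucky batch lasts, every cost is at least $c$, so Lemma 1(b) gives
$$(Hc-m_{t+1})^+\le(1-\alpha/H)(Hc-m_t)^++2H\beta.$$
Far enough along the subsequence, $\beta/\alpha\le z/(4H)$. At risky play $j+1$ of the batch, we then have $m\ge Hc-Hz$, and (3) gives
$$W(\text{risky})=\tfrac12\big(3m-W(\text{safe})\big)\ge2H-2Hz.$$

The last $j'$ risky plays add at least $j'\eta z/2\ge3Hz$ to this entry, which cannot exceed $2H$. The leak must therefore remove at least $Hz$, and it removes at most $2H\beta$ per step. So an unlucky batch lasts at least $z/(2\beta)$ steps, and it is never completed if $\beta=0$.

Draw the i.i.d. risky costs in advance. Almost surely, a fraction $(1-z)^L$ of the batches are unlucky. The upper asymptotic frequency of the risky action is consequently at most $2\beta L(1-z)^{-L}/z$. This tends to zero by (10), so $\overline{\mathrm{Reg}}\to z/2$. ∎

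### A.2 Proof of Proposition 1

Let $c=2^{-D}/8$, $b=\beta/\alpha$, and $b_0=c\rho^{1/D}/20$. We begin with a stationary chain on the states $0,\dots,D$, started at $0$.

- *Return* costs $3/2$ and leads to state $0$.
- *Advance* costs $3/2+c$ and leads from $j$ to $j+1$, or from $D$ to $0$.

Here $J(s)=3$ for every $s$, and the regret is $c$ times the number of advances. If $b\ge b_0$, Lemma 4 gives
$$\overline{\mathrm{Reg}}\ge cb_0/54\ge10^{-5}4^{-D}\rho^{1/D}.$$
We therefore assume $b<b_0$.

*State $D$ is rarely visited.* We claim that
$$W(j,\text{return})\le3+c/3,\qquad W(j,\text{advance})\le3+4c/3.$$
By (3), these bounds imply $m\le3+2c/3$. This in turn bounds each action's target $C_t+m_t(S_{t+1})/2$ by its claimed value. The updated entry is at most $(1-\beta-\eta)W+\eta\cdot\text{target}$, so the claim follows by induction. In particular, whenever the agent advances, $m_t(S_t)\le W_t(S_t,\text{return})\le3+c/3$.

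Let $\underline m$ be the smallest value of $\liminf_tm_t(s)$ among states visited infinitely often. If all sufficiently late targets are at least $y>0$, Lemma 1(b) gives
$$m_{t+1}(S_t)-\frac y{1+b}\ge(1-\beta-\alpha_t)\Big(m_t(S_t)-\frac y{1+b}\Big).$$
Hence $\underline m\ge(3/2+\underline m/2)/(1+b)$, which implies $\underline m\ge3-6b$. Every sufficiently late advance thus has
$$\Delta_t\ge2c/3-3b-o(1)\ge c/2.$$

Let $k_T(j)$ count the visits to $j$ before time $T$. Applying (4) to $(j,\text{advance})$ with $W\le4$ gives, for $j<D$,
$$k_T(j+1)\le(3b/c)\,k_T(j)+O(1).$$
The set $\mathcal T$ of times at which $D$ is visited therefore has upper density at most $(3b/c)^D\le\rho/6$.

*Improve state $D$ between visits.* The trajectory is deterministic, so $\mathcal T$ is a fixed set. At time $t$, reduce the cost of returning from $D$ by
$$h_t=\tfrac12\min\{1,\ \rho\,\mathrm{dist}(t,\mathcal T)\}.$$
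The agent's experience does not change. Costs move by at most $\rho/2$ per step, so optimal action values move by at most $\rho$.

Each visit accounts for at most $3/\rho$ times with $h_t<1/2$. The times with $h_t=1/2$ thus have lower density at least $1/2$. At those times, advancing to $D$ and returning shows that
$$J_t(s)\le3+2c-2^{-D}/2=3-2c\quad\text{for all }s.$$
The regret increment $C_t-J_t(S_t)/2$ is then at least $c$, and it is nonnegative at all other times. So $\overline{\mathrm{Reg}}\ge c/2$, which exceeds the claimed bound. ∎

### A.3 Proof of Theorem 2

The parameters satisfy $\eta=\epsilon^2/(H\ell)$ and $\theta=\ell/\epsilon$, with $\ell>5$. Put
$$\nu=\theta\beta H=\frac{\epsilon^2}{NH}\le\frac12,\qquad d=e^{-\nu/2}.$$
Then $\theta\rho\le\nu/2$, $\ \tau\ge6\ell/\nu$, $\ \beta\le\nu/5$, and $8\eta e^{-\ell}\le0.016\nu$.

Let $\mathcal K_t$ be the set associated with the phase containing $t$. Define
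$$Z_t=8N+8\sum_{\mathcal K_t}e^{\theta(W_t(s,a)-\phi(J_t(s,a)))},\qquad G_0=Z_0,\qquad G_{t+1}=\max\{dG_t,Z_{t+1}\}.$$

*Step 1: $G_t$ controls the pessimism.* We claim that Lemma 3 applies at every $t$ with $o=0$ and $G=G_t$. Condition (7) holds by definition, and (6) holds at $t=0$. Suppose that (6) holds at time $t$. Since $\phi(J_{t+1}(s))\ge\phi(J_t(s))-\rho$, the lemma gives
$$e^{\theta(W_{t+1}(s,a)-\phi(J_{t+1}(s)))}\le e^{-\nu+\theta\rho}G_t\le dG_t\le G_{t+1},\tag{11}$$
which proves the claim. Lemma 1(a) and (5) now yield
$$m_t(s)-J_t(s)\le2\epsilon H+\theta^{-1}\log G_t.\tag{12}$$

*Step 2: contraction within a phase.* To handle the running maximum, we use a potential of the kind found in pathwise proofs of Doob's inequalities (Acciaio et al., 2013):
$$U_t=\sqrt{G_t}+Z_t/\sqrt{G_t}\in\big[\sqrt{G_t},\,2\sqrt{G_t}\big].$$
It satisfies
$$U_{t+1}\le\sqrt{dG_t}+Z_{t+1}/\sqrt{dG_t}.$$
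This is an equality if $Z_{t+1}\le dG_t$. Otherwise $U_{t+1}=2\sqrt{Z_{t+1}}$, and it is the AM–GM inequality.

Suppose that $t$ and $t+1$ lie in the same phase. Then (8) and Definition 1 give
$$\mathbb E[Z_{t+1}\mid\mathcal F_t]\le dZ_t+0.016\,\nu\,dG_t+8N(1-d+\beta).$$
We have $(1-d+\beta)/\sqrt d\le0.7e^{1/8}\nu\le\nu$ and $G_t\ge8N$. Therefore
$$\mathbb E[U_{t+1}\mid\mathcal F_t]\le e^{-\nu/4}(1+0.016\nu)\,U_t+\nu\sqrt{8N}\le(1-\nu/5)\,U_t+3\nu\sqrt N.\tag{13}$$

*Step 3: changes of phase.* Since $J_{t+1}(s,a)\ge J_{t+1}(s)$, inequality (11) always gives $Z_{t+1}\le8N+8NG_t\le9NG_t$. Hence
$$U_{t+1}\le2\sqrt{9NG_t}\le6\sqrt N\,U_t.\tag{14}$$

Suppose that $\mathbb EU_t\le180N$ at the start of a phase. By (13), this bound holds throughout the phase. A finite phase contains at least $\tau-1\ge5\ell/\nu$ applications of (13), so at its last step,
$$\mathbb EU_t\le15\sqrt N+180Ne^{-\ell}\le30\sqrt N.$$
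By (14), the next phase also starts with $\mathbb EU_t\le180N$. Since $U_0\le8\sqrt N$, this bound holds for all $t$.

*Step 4: the regret.* Jensen's inequality gives $\mathbb E\log G_t\le2\log(180N)\le3\ell$. By (12),
$$\mathbb E[m_t(S_t)-J_t(S_t)]\le2\epsilon H+3\epsilon\le5\epsilon H.$$
Insert this into Lemma 2, together with $2\eta\le\epsilon$, $\ 2NH\beta/\eta=2\epsilon$, and $2NH/\eta=2NH^2\ell/\epsilon^2$. ∎

### A.4 Proof of Theorem 3

We combine the hard MDP of Jaksch et al. (2010) with the block argument of Besbes et al. (2014), arranging that the optimal state values never move. Let
$$\epsilon=\tfrac1{27}\min\big\{1,\max\{(NH\rho)^{1/3},\sqrt{NH/\tau}\}\big\}.$$
If $\epsilon=0$, any stationary MDP suffices by (1). Otherwise, set
$$L=\Big\lfloor\frac{NH}{360\epsilon^2}\Big\rfloor\ge\frac{NH}{720\epsilon^2},\qquad\lambda=\frac1{4H},\qquad M=|\mathcal S|-1.$$

*The MDPs.* There are $M$ *poor* states with reward $-2$ and one *rich* state with reward $-1$. The rich state is left with probability $\lambda$ under every action. From poor state $i$, action $a$ reaches the rich state with probability $\lambda(1+\epsilon g_t(i,a))$, where $g_t\in[0,1]$ and $\max_ag_t(i,a)=1$. Whenever the next state is poor, it is uniform among the poor states. So is $S_0$.

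The optimal state values do not depend on $t$. The rich state's value exceeds the common value of the poor states by
$$w=\big(1/H+\gamma\lambda(2+\epsilon)\big)^{-1}\in[H/2,H].$$
It follows that
$$v^*(i)-q_t^*(i,a)=\gamma\lambda\epsilon w\,\big(1-g_t(i,a)\big),\qquad\gamma\lambda\epsilon w\in[\epsilon/16,\epsilon/4].\tag{15}$$

*The schedule.* Divide time into blocks $I_0,I_1,\dots$ of $3L$ steps. Draw independent uniform actions $a_k(i)$, and let
$$g_t(i,a)=\max_kh_k(t)\mathbf 1\{a=a_k(i)\}.$$
We choose $h_k$ according to which term determines $\epsilon$.

- If $27\epsilon\le(NH\rho)^{1/3}$, take $h_k(t)=\max\{0,1-\mathrm{dist}(t,I_k)/L\}$. Optimal action values move by at most $\epsilon/(4L)\le180\epsilon^3/(NH)\le\rho$ per step.
- Otherwise $27\epsilon\le\sqrt{NH/\tau}$, and we take $h_k(t)=\mathbf 1\{t\in I_k\}$. The MDP is constant on blocks of length $3L\ge\tau$.

In both cases the sequence is $(\rho,\tau)$-slow. Each $h_k$ is positive on at most $5L$ steps, and it is the only positive one on the middle third of $I_k$.

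*The information bound.* Fix $k$, $i$, and all hidden actions other than $a_k(i)$. Let $P_a$ be the law of the history through $I_k$ when $a_k(i)=a$. Let $P_0$ be the law when the $k$th term is removed from $g_t(i,\cdot)$.

Under $P_0$, state $i$ has probability at most $1/M$ at each time. The probability $x_t$ of being in a poor state satisfies $x_0=1$ and $x_{t+1}\ge\lambda+(1-3\lambda)x_t$, so $x_t\ge1/3$.

The kernels under $P_0$ and $P_a$ differ only at $(i,a)$, and only when $h_k(t)>0$. Each such transition contributes at most $2\lambda\epsilon^2$ to the KL divergence, by the Bernoulli bound $\mathrm{kl}(x\|y)\le(x-y)^2/(y(1-y))$. The chain rule and $N\le2Mn$ give
$$\frac1n\sum_a\mathrm{KL}(P_0\|P_a)\le\frac{5L}{Mn}\cdot2\lambda\epsilon^2\le\frac1{72}.$$
By Pinsker's and Jensen's inequalities, the average total variation distance between $P_0$ and $P_a$ is at most $1/12$.

Take $t$ in the middle third of $I_k$. Let $\pi_t(a)$ be the probability that the agent would choose $a$ if the history before $S_t$ were followed by state $i$. Define
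$$F_a=\mathbf 1\{S_t\text{ is poor}\}\big(1-\pi_t(a)\big)\in[0,1].$$
Given that history and that $S_t$ is poor, $S_t$ is uniform. Hence $P_a(S_t=i,A_t\ne a)=\mathbb E_a[F_a]/M$. Moreover,
$$\frac1n\sum_a\mathbb E_a[F_a]\ge\Big(1-\frac1n\Big)\frac13-\frac1{12}\ge\frac1{12}.$$

Sum over $i$ and average over the hidden actions. On one third of all steps, the agent takes an action with $g_t=0$ with probability at least $1/12$. By (1) and (15), the averaged regret satisfies $\liminf_T\mathrm{Reg}(T)/T\ge\epsilon/576$.

Since $|\mathrm{Reg}(T)|\le T$, the reverse Fatou lemma provides a fixed choice of hidden actions with $\overline{\mathrm{Reg}}\ge\epsilon/576$. The theorem follows because $27\cdot576<16000$. ∎
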